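# Instance-Optimal Bounds on Unbiased Reconstruction Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrating Differential Privacy (DP) to an attack requires knowing how much risk a privacy guarantee permits. Unbiased Reconstruction Robustness (U-ReRo) measures this risk, but its general bounds describe the attack setting by only a few baseline probabilities. We show that every such bound can overstate the risk by an arbitrarily large factor.

We give a bound for every trade-off function, finite prior, error function, threshold and form of target-specific auxiliary knowledge. It never exceeds Sauer's general bound, and in every setting it is at most twice the true worst case. For perfect reconstruction without auxiliary knowledge, we determine the worst case exactly for every prior and every trade-off function. Under $(\varepsilon,\delta)$-DP the answer has a closed form, which also gives an optimal rule for calibration and auditing.

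## 1. Introduction

A privacy budget becomes interpretable once it is translated into a limit on attacks. For data reconstruction, this limit should exclude what an adversary could have guessed anyway. U-ReRo [6] therefore compares the success probability against a participant with that against an independent record from the same prior $\pi$.

Sauer [13, Theorems 6 and 9] proves that $(\varepsilon,\delta)$-DP limits U-ReRo to

$$\gamma\le \frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}(1-\kappa_\pi),\qquad \kappa_\pi=\sum_z\pi_z^2, \tag{1.1}$$

even if the adversary has target-specific auxiliary knowledge (*aux*). This bound is the same for every reconstruction task and every kind of *aux*. The thesis refines it for perfect reconstruction, and shows the refinement to be attained under a uniform prior. It leaves tighter bounds with *aux* to future work.

We ask for the largest U-ReRo that a guarantee permits in a *given* setting. Our results are:

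- **A bound within a factor of two in every setting** (Theorem 1). It holds for all $f$-DP guarantees, for partial reconstruction and for arbitrary *aux*. It implies (1.1) and can be smaller by an unbounded factor.
- **The exact worst case for perfect reconstruction** without *aux*, for every prior and every $f$ (Theorem 2). Under $(\varepsilon,\delta)$-DP, with $\pi_1\ge\dots\ge\pi_m$, it equals (Theorem 3)
$$\delta(1-\kappa_\pi)+(1-\delta)\max_{1\le k\le m}\frac{e^\varepsilon-1}{e^\varepsilon+k-1}\sum_{j<k}\pi_j(1-\pi_j+\pi_k).$$
These are the optimal replacements for [13, Theorems 7 and 8].
- **An obstacle to exactness with *aux*** (Proposition 1). Computing the exact worst case is then NP-hard.

## 2. Related Work

### 2.1. Bounds on Attack Success

Balle et al. [1] introduced Reconstruction Robustness, which bounds the probability of a successful reconstruction. Hayes et al. [7] and Kulynych et al. [10] control this probability by applying a hypothesis-testing inequality to each target and averaging. We use the same inequality, but retain the separate targets. Mahloujifar et al. [12] sharpen the bound for uniform priors. Laud and Pankova [11] bound posterior success under pure DP, and Swanberg et al. [14] treat several targets and $f$-DP.

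Maximal success does not determine maximal U-ReRo, because the correction term also depends on the mechanism. For example, if $\pi=(0.9,0.1)$ and $e^\varepsilon\le9$, no attack on an $\varepsilon$-DP mechanism succeeds more often than a constant guess. Yet the worst-case U-ReRo is $0.18\tanh(\varepsilon/2)$.

### 2.2. Bounds on U-ReRo and Extremal Mechanisms

The closest work is Sauer's thesis [13] and its continuation by Guerra-Balboa et al. [5], where the metric is called reconstruction advantage. The latter finds the optimal attack on a mechanism whose output distributions are known. It also gives upper bounds from the privacy guarantee alone. We study the worst case over all mechanisms with that guarantee, and provide lower bounds in every setting.

For pure local DP, Kairouz et al. [8] reduce the maximization of sublinear utilities to an exponentially large linear program. They note that their technique does not extend to approximate DP. The mechanism in Theorem 3 combines two earlier ideas: disclosure with probability $\delta$, used for binary inputs in [8], and randomized response on the $k$ likeliest values, which Ghazi et al. [4] use to maximize accuracy under pure DP. Our other constructions use Edmonds' greedy algorithm [3].

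## 3. Background

The data domain $\mathcal Z$ is finite, with $m\ge2$ elements, and $\kappa_\pi<1$. We write $q_z=\pi_z(1-\pi_z)$, so that $\sum_zq_z=1-\kappa_\pi$. We also write $u_+=\max\{u,0\}$ and $\langle K,\varphi\rangle=\sum_jK(j)\varphi(j)$.

### 3.1. Differential Privacy

As in [13], two datasets in $\mathcal Z^n$ are neighbors if they differ in one entry. A *trade-off function* is a convex, continuous, nonincreasing $f:[0,1]\to[0,1]$ with $f(u)\le1-u$. Without loss of generality it is symmetric [2, Proposition 2.4], meaning that $f(u)\le v$ if and only if $f(v)\le u$. Put

$$h(u)=1-f(u)-u,\qquad \bar h(u)=\max_{0\le v\le u}h(v).$$

Both functions are continuous, concave and nonnegative, and $\bar h$ is nondecreasing.

**Definition 1 ($f$-DP [2], in the form of [10, Lemma 2.1])** *Distributions $P,Q$ are $f$-close if $P(T)-Q(T)\le h(Q(T))$ for every event $T$. A mechanism is $f$-DP if its output distributions on neighboring datasets are $f$-close.*

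The guarantee $(\varepsilon,\delta)$-DP is the case $f(u)=\max\{0,\,1-\delta-e^\varepsilon u,\,e^{-\varepsilon}(1-\delta-u)\}$, for which

$$\bar h(u)=\min\Big\{\delta+(e^\varepsilon-1)u,\ \frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}\Big\}. \tag{3.1}$$

Closeness is preserved by post-processing [2]. We need four further facts.

- **(F1)** Closeness is symmetric. To see this, apply its definition to the complement of $T$ and use the symmetry of $f$.
- **(F2)** If each pair $P_i,Q_i$ is $f$-close, so are the mixtures $\sum_iw_iP_i$ and $\sum_iw_iQ_i$. This follows from the concavity of $h$.
- **(F3)** If $P(T)-Q(T)\le\bar h(Q(T))$ for all $T$, and likewise with $P,Q$ exchanged, then $P,Q$ are $f$-close. Indeed, $f$-DP is equivalent to $(\varepsilon,\delta(\varepsilon))$-DP for all $\varepsilon\ge0$, where $\delta(\varepsilon)=\max_u[h(u)-(e^\varepsilon-1)u]$ [2, Proposition 2.12], and $\bar h(u)\le\delta(\varepsilon)+(e^\varepsilon-1)u$.
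- **(F4)** A pairwise $f$-close family $(P_z)_{z\in\mathcal Z}$ defines an $f$-DP mechanism: sample from $P_z$, where $z$ is the last entry of the dataset.

### 3.2. Data Reconstruction

Let $D_z$ be a fixed dataset $D_-$ with the record $z$ appended. The adversary sees the mechanism's output and a value $a(z)$ describing the target. It returns a possibly randomized guess $j\in\mathcal Z$, and succeeds if $\ell(z,j)\le\eta$.

**Definition 2 (Aux-Aware U-ReRo [13])** *For independent $Z,Z_0\sim\pi$, the U-ReRo of an attack $A$ on a mechanism $\mathcal M$ is*

$$\gamma=\Pr\big[\ell(Z,A(\mathcal M(D_Z),a(Z)))\le\eta\big]-\Pr\big[\ell(Z,A(\mathcal M(D_{Z_0}),a(Z)))\le\eta\big].$$

*For a fixed setting $(\pi,a,\ell,\eta)$, let $\gamma^*$ be the supremum of $\gamma$ over all $f$-DP mechanisms, datasets $D_-$ and attacks.*

Classic U-ReRo is the case of constant $a$. *Perfect reconstruction* means that $\ell(z,j)\le\eta$ holds exactly when $j=z$.

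| Notation | Meaning |
|---|---|
| $\mathcal Z_x=\{z:a(z)=x\}$ | Records with auxiliary value $x\in a(\mathcal Z)$ |
| $N_z=\{j:\ell(z,j)\le\eta\}$ | Successful guesses for target $z$ |
| $b_x(j)=\sum_{z\in\mathcal Z_x}\pi_z\mathbf 1\{j\in N_z\}$ | Prior mass in $\mathcal Z_x$ reconstructed by guess $j$ |
| $\varphi_z(j)=\mathbf 1\{j\in N_z\}-b_{a(z)}(j)$ | Corrected score of guess $j$ |
| $\kappa^+=\sum_x\max_jb_x(j)$, $\ \kappa^-=\sum_x\min_jb_x(j)$ | Upper and lower baselines |
| $K_z^x$ | Distribution of $A(\mathcal M(D_z),x)$ |

Table 3.1: Notation for attacks.

Expanding Definition 2 gives $\gamma=\sum_x\gamma_x$, where

$$\gamma_x=\sum_{z\in\mathcal Z_x}\pi_zK_z^x(N_z)-\sum_{z\in\mathcal Z}\pi_z\langle K_z^x,b_x\rangle. \tag{3.2}$$

For each $x$, the distributions $K_z^x$ are pairwise $f$-close by post-processing.

## 4. Improving the Bounds on U-ReRo

We begin with the general bound. We then solve perfect reconstruction without *aux*, and finally make the general bound explicit for attribute inference.

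### 4.1. A Bound for Every Setting

The first lemma is a special case of Edmonds' greedy construction [3]. The second is its familiar consequence for linear optimization.

**Lemma 1 (Greedy allocation)** *Let $\alpha$ be a measure on $\Omega=\{\omega_1,\dots,\omega_d\}$, and let $g$ be nonnegative, nondecreasing and concave on $[0,\alpha(\Omega)]$. Define a measure $y$ by $y(U_i)=g(\alpha(U_i))$ for the prefixes $U_i=\{\omega_1,\dots,\omega_i\}$, $i\ge1$. Then $y(T)\le g(\alpha(T))$ for all $T\subseteq\Omega$.*

**Proof 1** The masses of $y$ are nonnegative because $g$ is nonnegative and nondecreasing. Concavity and $g(0)\ge0$ give $y(\omega_i)\le g(\alpha(\omega_i))$ for every $i$. Use this for the first element of $T$. For each later element $\omega_i\in T$, concavity gives

$$y(\omega_i)=g(\alpha(U_i))-g(\alpha(U_{i-1}))\le g(\alpha(T\cap U_i))-g(\alpha(T\cap U_{i-1})).$$

The sum telescopes. ∎

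For a distribution $\nu$ and a real function $\varphi$ on $\mathcal Z$, define

$$I(\nu,\varphi)=\int_{\min\varphi}^{\max\varphi}h\big(\nu(\varphi>t)\big)\,dt.$$

This is a sum of fewer than $m$ terms, each concave in $\nu$.

**Lemma 2 (Largest shift of a score)** *The maximum of $\langle R-\nu,\varphi\rangle$ over distributions $R$ that are $f$-close to $\nu$ equals $I(\nu,\varphi)$.*

**Proof 2** The upper bound follows from

$$\langle R-\nu,\varphi\rangle=\int_{\min\varphi}^{\max\varphi}\big[R(\varphi>t)-\nu(\varphi>t)\big]\,dt.$$

For equality, order $\mathcal Z$ by decreasing $\varphi$ and apply Lemma 1 with $\alpha=\nu$ and $g=1-f$. Since $g(1)=1$, the result is a distribution $R$, and it is $f$-close to $\nu$. Every nonempty set $\{\varphi>t\}$ is a prefix, so the integrand equals $h(\nu(\varphi>t))$. ∎

The next lemma removes the interaction between different auxiliary values. Its reference distribution comes from the records *outside* the target's class.

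**Lemma 3 (Separation of classes)** *If a distribution $\nu$ satisfies $\sum_{z\notin\mathcal Z_x}\pi_zK_z^x=(1-\pi(\mathcal Z_x))\nu$, then*

$$\gamma_x=\sum_{z\in\mathcal Z_x}\pi_z\langle K_z^x-\nu,\varphi_z\rangle.$$

**Proof 3** By (3.2),

$$\gamma_x=\sum_{z\in\mathcal Z_x}\pi_z\langle K_z^x,\varphi_z\rangle-(1-\pi(\mathcal Z_x))\langle\nu,b_x\rangle.$$

By Table 3.1, $\sum_{z\in\mathcal Z_x}\pi_z\varphi_z=(1-\pi(\mathcal Z_x))b_x$. Substituting gives the claim. ∎

For each $x$, define two concave maximizations over distributions $\nu$ on $\mathcal Z$:

$$W_x=\max_\nu\sum_{z\in\mathcal Z_x}\pi_zI(\nu,\varphi_z),\qquad B_x=\max_\nu\sum_{z\in\mathcal Z_x}\min\big\{\pi_zh(\nu(N_z)),\ q_z\bar h(\nu(N_z))\big\}.$$

Each has $m$ variables, although the adversary has exponentially many ways to assign guesses to auxiliary values.

**Theorem 1 ($f$-DP implies Aux-Aware U-ReRo, optimally up to a factor of two)** *Let $\Gamma=\sum_x\min\{W_x,B_x\}$. For every $f$, $\pi$, $a$, $\ell$ and $\eta$,*

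$$\frac\Gamma2\ \le\ \frac12\sum_xW_x\ \le\ \gamma^*\ \le\ \Gamma.$$

**Proof 4** *Upper bound.* Fix a mechanism, an attack and a value $x$. Let $\nu$ be the $\pi$-weighted average of $K_z^x$ over $z\notin\mathcal Z_x$. If $\pi(\mathcal Z_x)=1$, let $\nu$ be any one of the $K_z^x$. By (F2), every $K_z^x$ is $f$-close to $\nu$. Lemmas 2 and 3 give $\gamma_x\le W_x$.

Next let $\bar K=\sum_z\pi_zK_z^x$. Equation (3.2) becomes

$$\gamma_x=\sum_{z\in\mathcal Z_x}\pi_zd_z,\qquad d_z=K_z^x(N_z)-\bar K(N_z).$$

By (F2), $d_z\le h(\bar K(N_z))$. Now write $\bar K=\pi_zK_z^x+(1-\pi_z)K'$, where $K'$ is a mixture of the other distributions. If $d_z>0$, then $K'(N_z)\le\bar K(N_z)$, and so

$$d_z=(1-\pi_z)\big[K_z^x(N_z)-K'(N_z)\big]\le(1-\pi_z)\,\bar h(\bar K(N_z)).$$

The same bound is trivial if $d_z\le0$. Hence $\gamma_x\le B_x$, and summing over $x$ gives $\gamma\le\Gamma$.

*Lower bound.* Let $\nu_x$ attain $W_x$. For $z\in\mathcal Z_x$, let $R_z$ attain the maximum of Lemma 2 for $(\nu_x,\varphi_z)$.

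The mechanism outputs a vector $\theta=(\theta_x)_x$, with one guess for each auxiliary value. Let $Q=\bigotimes_x\nu_x$, and obtain $Q_z$ from $Q$ by replacing the factor with index $a(z)$ by $R_z$. Appending independent coordinates is post-processing, so $Q_z$ and $Q$ are $f$-close. Define $P_z=\frac12(Q_z+Q)$. For any two records,

$$P_z=\tfrac12Q_z+\tfrac12Q\qquad\text{and}\qquad P_{z'}=\tfrac12Q+\tfrac12Q_{z'}$$

are $f$-close by (F1) and (F2). Thus (F4) gives an $f$-DP mechanism.

Take the attack $A(\theta,x)=\theta_x$. Then $K_z^x=\nu_x$ for $z\notin\mathcal Z_x$, and $K_z^x=\frac12(R_z+\nu_x)$ for $z\in\mathcal Z_x$. Lemma 3 gives $\gamma_x=W_x/2$ for every $x$. ∎

Bounds in terms of baselines, such as those given for attacks without *aux* in [5], follow by averaging.

**Corollary 1 (Baseline bounds)** *In every setting,*

$$\Gamma\le\max_{\kappa^-\le u\le\kappa^+}h(u)\qquad\text{and}\qquad\Gamma\le(1-\kappa_\pi)\,\bar h\Big(\min\Big\{1,\frac{\kappa^+}{1-\kappa_\pi}\Big\}\Big).$$

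**Proof 5** Let $\nu_x$ attain $B_x$ and put $p_z=\nu_{a(z)}(N_z)$. Then $\sum_z\pi_zp_z=\sum_x\langle\nu_x,b_x\rangle$ lies in $[\kappa^-,\kappa^+]$. For the first bound, apply Jensen's inequality to $h$ with weights $\pi_z$. For the second, apply it to $\bar h$ with weights $q_z/(1-\kappa_\pi)$, and use $q_z\le\pi_z$. ∎

By (3.1), the second bound implies (1.1). For pure DP it also implies $\gamma\le\kappa^+(e^\varepsilon-1)$. A mechanism with total variation $\mathrm{TV}(\mathcal M)$ is $(0,\mathrm{TV}(\mathcal M))$-DP, so we recover $\gamma\le\mathrm{TV}(\mathcal M)(1-\kappa_\pi)$ as well. These are all the assertions of [13, Theorems 6 and 9].

**Example 1 (Baselines do not determine the risk)** Take a uniform prior on $m=d^2$ records, no *aux*, $e^\varepsilon=d\ge2$ and $\delta=0$. Partition the records into cells, and accept a guess if it lies in the target's cell. Setting I has one cell of size $d$, and Setting II has $d-1$ such cells. All remaining cells are singletons. In both settings, $\kappa^+=1/d$ and $\kappa^-=\kappa_\pi=1/d^2$.

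In Setting I, the large cell contributes at most $1/d$ to $B_x$. The singletons contribute at most $(d-1)/d^2$ in total. Therefore $\Gamma<2/d$.

In Setting II, group the singletons into a $d$-th block. Apply generalized randomized response (GRR) to the $d$ blocks, and guess a fixed record of the reported block. This gives $\gamma\ge\frac{d-1}{2d-1}(1-1/d)^2$, which tends to $1/2$.

Hence every valid bound that depends only on $(f,m,\kappa_\pi,\kappa^-,\kappa^+)$ exceeds $\Gamma$ in Setting I by a factor of at least $(1-o(1))\,d/4$.

Without *aux* there is a single value $W_x$, which we call $W$. It is the exact answer for the other common neighborhood relation.

**Corollary 2 (Exact classic U-ReRo under add/remove DP)** *Suppose that $a$ is constant, and that datasets are multisets which are neighbors when they differ by adding or removing one record. Then the worst-case U-ReRo equals $W$ for every $f$, $\pi$, $\ell$ and $\eta$.*

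**Proof 6** With a single class, Lemma 3 holds for every $\nu$. Taking $\nu$ to be the distribution of $A(\mathcal M(D_-))$ and applying Lemma 2 gives $\gamma\le W$.

Conversely, take $\nu$ and $R_z$ from the lower bound in Proof 4. Sample from $R_z$ on $D_z$, and from $\nu$ on all other datasets. No two datasets $D_z$ are neighbors under this relation, so the mechanism is $f$-DP. Guessing its output gives $\gamma=W$. ∎

### 4.2. Exact Bounds for Perfect Reconstruction

We return to the replacement of one record, and consider perfect reconstruction without *aux*. Label the records so that $\pi_1\ge\dots\ge\pi_m$, and put $\pi_{m+1}=0$. Now $\varphi_z(j)=\mathbf 1\{j=z\}-\pi_j$, so $\sum_z\pi_z\varphi_z=0$. Consequently, if $K_z=\beta+y_z$ for a common measure $\beta$, then

$$\gamma=\sum_z\pi_z\langle y_z,\varphi_z\rangle. \tag{4.1}$$

Let $U_{z,k}=\{z\}\cup\{k+1,\dots,m\}$. For a measure $y$ of total mass $\sigma$, summation by parts gives

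$$\langle y,\varphi_z\rangle=(1-\pi_z)y(z)-\sum_{k=1}^m(\pi_k-\pi_{k+1})\big(\sigma-y(U_{z,k})\big). \tag{4.2}$$

The *$z$-order* lists $z$ first and then the other records by decreasing index. Every $U_{z,k}$ is a nonempty prefix in this order.

**Theorem 2 (Exact U-ReRo under $f$-DP)** *For perfect reconstruction without aux, and for every $\pi$ and $f$, the value $\gamma^*$ is the maximum of the concave function*

$$\Phi(\alpha,s)=\sum_zq_z\min\{s,\bar h(\alpha_z)\}-\sum_z\pi_z\sum_{k=1}^m(\pi_k-\pi_{k+1})\big(s-\bar h(\alpha(U_{z,k}))\big)_+$$

*over all $s\in[0,1]$ and measures $\alpha$ on $\mathcal Z$ with $\alpha(\mathcal Z)=1-s$ and $s\le\bar h(1-s)$. Some mechanism attains it.*

**Proof 7** *Upper bound.* Given a mechanism and an attack, put $\beta_j=\min_zK_z(j)$ and $y_z=K_z-\beta$. All $y_z$ have the same total mass $\sigma$. Choose a record $w$ that maximizes $y_w(w)$, and set $s=y_w(w)$. Obtain $\alpha$ from $K_w$ by removing mass $s$ at $w$. Then $\alpha\ge\beta$ and $\alpha(\mathcal Z)=1-s$.

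For every $z$ there is a $z'$ with $\beta_z=K_{z'}(z)$. Closeness gives $y_z(z)\le h(\beta_z)$, and hence

$$y_z(z)\le\min\{s,\bar h(\alpha_z)\}. \tag{4.3}$$

In particular $s\le\bar h(\alpha_w)\le\bar h(1-s)$, so $(\alpha,s)$ is feasible.

We claim that for every $z$ and every $U\subseteq\mathcal Z$,

$$\sigma-y_z(U)\ge\big(s-\bar h(\alpha(U))\big)_+. \tag{4.4}$$

The left side is nonnegative. If $w\in U$, the right side vanishes because $s\le\bar h(\alpha_w)$. If $w\notin U$, then $K_w(U)=\alpha(U)$ and $\sigma-y_w(U)\ge y_w(w)=s$. Therefore

$$\sigma-y_z(U)=\sigma-y_w(U)-\big[K_z(U)-K_w(U)\big]\ge s-\bar h(\alpha(U)).$$

This proves (4.4). Substituting (4.3) and (4.4) into (4.1) and (4.2) gives $\gamma\le\Phi(\alpha,s)$.

*Attainment.* Let $(\alpha,s)$ be feasible. Apply Lemma 1 to $\alpha$ and $g=\min\{s,\bar h\}$ in the $z$-order, and call the result $y_z$. Its total mass is $g(1-s)=s$, so $K_z=\alpha+y_z$ is a distribution. For all $z,z'$ and $T$,

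$$K_z(T)-K_{z'}(T)\le y_z(T)\le\bar h(\alpha(T))\le\bar h(K_{z'}(T)).$$

By (F3) and (F4), these distributions define an $f$-DP mechanism. Let the attack guess the output. Since $\{z\}$ and all $U_{z,k}$ are prefixes, (4.1) and (4.2) give $\gamma=\Phi(\alpha,s)$. The maximum exists by compactness. ∎

For a uniform prior the correction term is always $1/m$, so the problem reduces to bounding success, as in the single-target case of [12]. For other priors, the second sum in $\Phi$ accounts for where wrong guesses are placed.

We now solve the maximization for $(\varepsilon,\delta)$-DP. Put $\Pi_k=\pi_1+\dots+\pi_k$ and

$$G_k=\sum_{j<k}\pi_j(1-\pi_j+\pi_k)=\sum_{j<k}q_j+\pi_k\Pi_{k-1}=\sum_{j\le k}q_j-\pi_k(1-\Pi_k). \tag{4.5}$$

**Lemma 4 (Dual certificate)** *Let $\tau=\max_kG_k/(e^\varepsilon+k-1)$. There are real numbers $t_z$ such that*

1. $-\sum_z\pi_zt_z\le(e^\varepsilon-1)\tau$, *and*
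2. $\sum_z\pi_z(\varphi_z(j)+t_z)_+\le\tau$ *for every guess $j$.*

**Proof 8** Since $0\le G_k\le(k-1)\pi_1$, we have $0\le\tau<\pi_1$. Let $r\ge1$ be the number of records with $\pi_z>\tau$, and put $p=\pi_{r+1}\le\tau$. Let $t$ be the largest number not exceeding $\pi_r$ for which

$$t(1-\Pi_r)+p\,\Pi_r\le\tau. \tag{4.6}$$

The value $\tau$ satisfies (4.6), so $\tau\le t\le\pi_r$. Define

$$t_z=\pi_z+\frac{\tau}{\pi_z}-1\quad(z\le r),\qquad t_z=t\quad(z>r).$$

For $z\le r$ we then have

$$\pi_z(t_z-\tau)=-(1-\pi_z)(\pi_z-\tau)\le0. \tag{4.7}$$

*First claim.* We have $-\sum_z\pi_zt_z=\sum_{z\le r}q_z-r\tau-t(1-\Pi_r)$. If $t=\pi_r$, this equals $G_r-r\tau$ by (4.5). Otherwise $r<m$ and (4.6) is an equality, so it equals $G_{r+1}-(r+1)\tau$. Both values are at most $(e^\varepsilon-1)\tau$ by the definition of $\tau$.

*Second claim, for $j\le r$.* The term $z=j$ equals $\tau$. Every other term vanishes, because $t_z\le\pi_r\le\pi_j$.

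*Second claim, for $j>r$.* Here $\pi_j\le p\le t_j$, so the sum equals

$$\pi_j+\sum_z\pi_z(t_z-\pi_j)_+=\sum_z\pi_z\max\{t_z,\pi_j\}\le\sum_z\pi_z\max\{t_z,p\}.$$

If $t_z\le p$ for all $z\le r$, this is at most $\tau$ by (4.6). Otherwise choose $i\le r$ with $t_i>p$. By (4.7), $\max\{t_z,p\}\le\tau$ for all $z\le r$. Hence

$$\sum_z\pi_z\big(\max\{t_z,p\}-\tau\big)\le-(1-\pi_i)(\pi_i-\tau)+(1-\Pi_r)(t-\tau)\le0,$$

because $1-\Pi_r\le1-\pi_i$ and $0\le t-\tau\le\pi_i-\tau$. ∎

**Theorem 3 (Exact U-ReRo under $(\varepsilon,\delta)$-DP)** *For perfect reconstruction without aux, and for every $\pi$, $\varepsilon\ge0$ and $\delta\in[0,1]$,*

$$\gamma^*=\delta(1-\kappa_\pi)+(1-\delta)\max_{1\le k\le m}\frac{(e^\varepsilon-1)\,G_k}{e^\varepsilon+k-1}.$$

**Proof 9** *Upper bound.* Let $(\alpha,s)$ be feasible in Theorem 2. If $s\le\delta$, then $\Phi(\alpha,s)\le\delta(1-\kappa_\pi)$. Otherwise put $s'=s-\delta$ and $c=(e^\varepsilon-1)\alpha$. By (3.1), $s'\le c(\mathcal Z)$ and

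$$\min\{s,\bar h(\alpha_z)\}\le\delta+\min\{s',c_z\},\qquad\big(s-\bar h(\alpha(U))\big)_+\ge\big(s'-c(U)\big)_+.$$

Apply Lemma 1 to $c$ and $g(u)=\min\{s',u\}$ in the $z$-order. This gives measures $y_z$ of total mass $s'$ with $y_z(j)\le c_j$. Using (4.2) and then Lemma 4,

$$\begin{aligned}
\Phi(\alpha,s)-\delta(1-\kappa_\pi)&\le\sum_z\pi_z\langle y_z,\varphi_z\rangle\\
&\le-s'\sum_z\pi_zt_z+\sum_jc_j\sum_z\pi_z(\varphi_z(j)+t_z)_+\\
&\le(e^\varepsilon-1)\tau\,\big(s'+\alpha(\mathcal Z)\big)=(1-\delta)(e^\varepsilon-1)\tau.
\end{aligned}$$

*Attainment.* Fix a maximizing $k$. With probability $\delta$, output $z$. Otherwise apply GRR on $\{1,\dots,k\}$ to $\min\{z,k\}$. That is, output this value with probability $(e^\varepsilon-1)/(e^\varepsilon+k-1)$, and a uniform element of $\{1,\dots,k\}$ otherwise. GRR is $\varepsilon$-DP, so the mechanism is $(\varepsilon,\delta)$-DP.

Let the attack guess the output. By (4.1) and (4.5), outputting $z$ has U-ReRo $1-\kappa_\pi$, outputting $\min\{z,k\}$ has U-ReRo $G_k$, and the uniform output has U-ReRo zero. Linearity completes the proof. ∎

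For a uniform prior, $G_k=(k-1)/m$ and $k=m$ is optimal, which recovers [13, Corollary 1]. For skewed priors, ordinary GRR need not be the worst case.

**Example 2 (A skewed prior)** As in [13, Section 7.4.4], take eight records, two of which have mass $0.35$. Give each of the others mass $0.05$, and let $\varepsilon=1$ and $\delta=0$. The maximum in Theorem 3 occurs at $k=3$, where $G_3=0.49$.

| Quantity | Value |
|---|---|
| General bound (1.1) | 0.342 |
| [13, Theorem 7], reading its constant $A$ as $(e^\varepsilon-1)/(e^\varepsilon+1)$ | 0.270 |
| **Exact worst case (Theorem 3)** | **0.178** |
| GRR on all eight records | 0.131 |

Table 4.1: Bounds and attained U-ReRo for Example 2.

### 4.3. Perfect Reconstruction with Auxiliary Knowledge

In attribute inference, $a(z)$ is the public part of the record, and the adversary must recover the rest. Here Theorem 1 takes a simpler form.

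**Corollary 3 (Attribute inference)** *Consider perfect reconstruction where $a$ takes at least two values, and let*

$$C=\sum_x\max\Big\{\sum_{z\in\mathcal Z_x}q_z\bar h(p_z)\ :\ p_z\ge0,\ \sum_{z\in\mathcal Z_x}p_z\le1\Big\}.$$

*Then $C/2\le\gamma^*\le C$. Under $(\varepsilon,\delta)$-DP with $\delta<1$,*

$$C=\delta(1-\kappa_\pi)+(1-\delta)\tanh(\varepsilon/2)\sum_xT_x.$$

*Here $T_x$ is the sum of the $L=(e^\varepsilon+1)/(1-\delta)$ largest values $q_z$ in $\mathcal Z_x$, padded with zeros and interpolated linearly for fractional $L$.*

**Proof 10** Let $C_x$ be the summand for $x$. Since $N_z=\{z\}$, we have $B_x\le C_x$.

Now take a maximizer for $C_x$, and lower each $p_z$ to a point of $[0,p_z]$ where $h$ is largest. Complete it to a distribution $\nu$ by placing the remaining mass outside $\mathcal Z_x$. The score $\varphi_z$ equals $1-\pi_z$ at $z$ and is nonpositive elsewhere. Thus $I(\nu,\varphi_z)\ge(1-\pi_z)h(\nu(z))$, which gives $W_x\ge C_x$. Theorem 1 yields both inequalities.

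Finally, (3.1) reads $\bar h(u)=\delta+(1-\delta)\tanh(\varepsilon/2)\min\{1,Lu\}$. It is therefore optimal to assign mass $1/L$ to the records in decreasing order of $q_z$. ∎

Bound (1.1) is the same expression with $\sum_xT_x$ replaced by the sum of *all* $q_z$. Apart from the $\delta$ term, the risk is thus governed by roughly the $e^\varepsilon+1$ likeliest completions of each public value.

With *aux*, an efficiently computable exact formula such as Theorem 3 cannot be expected.

**Proposition 1 (Hardness of the exact value)** *For perfect reconstruction with $a(z)=z$, $\varepsilon=\ln4$ and $\delta=0$, it is NP-hard to decide whether a given rational prior has $\gamma^*=1/3$.*

**Proof 11** We reduce from the NP-complete problem Partition [9], which asks whether given positive integers can be split into two groups of equal sum. Scale the integers to prior masses with total $2/3$, and add a record $z_0$ of mass $1/3$.

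An attack determines the random set $S=\{z:A(\theta,z)=z\}$, and every set can arise in this way. By post-processing, we may assume that the mechanism outputs $S$. The supremum $\gamma^*$ is then attained by compactness, and

$$\gamma=\mathbb E\big[\Pr(Z\in S\mid S)-\pi(S)\big].$$

Put $u=\pi(S)$. As in [11], Bayes' rule bounds the posterior by $4u/(1+3u)$. The integrand is therefore at most $3u(1-u)/(1+3u)\le1/3$, with equality only at $u=1/3$.

If $\gamma^*=1/3$, then $\pi(S)=1/3$ almost surely. The set $S$ is not constant, since a constant set gives $\gamma=0$. Hence some set other than $\{z_0\}$ has mass $1/3$, and it solves the Partition instance.

Conversely, a solution yields three cells of mass $1/3$. GRR on these cells gives $\gamma=2/3-1/3=1/3$. ∎

## 5. U-ReRo for Calibration and DP Auditing

The audit in [13, Method 1] inverts the bound for a uniform prior. Theorem 3 allows the same step for every prior.

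**Method 1 (Empirical $\varepsilon$ under an arbitrary prior)** *Consider perfect reconstruction without aux, and fix $\delta<1$. Given a U-ReRo value $\tilde\gamma$, put $\gamma'=(\tilde\gamma-\delta(1-\kappa_\pi))/(1-\delta)$. Return $\tilde\varepsilon=0$ if $\gamma'\le0$. Otherwise return*

$$\tilde\varepsilon=\min_{k:\,G_k>\gamma'}\ln\Big(1+\frac{k\gamma'}{G_k-\gamma'}\Big),$$

*where an empty minimum is infinite.*

**Justification:** Solving each term of Theorem 3 for $\varepsilon$ shows that $\tilde\varepsilon$ is the smallest budget at which some mechanism reaches $\tilde\gamma$. A lower confidence bound on U-ReRo thus gives one on $\varepsilon$, and no larger budget can be certified from that value alone.

For $\gamma'>0$, the same number is the largest budget that guarantees U-ReRo at most $\tilde\gamma$. In Example 2, a tolerated risk of $0.1$ permits $\varepsilon\approx0.57$, whereas (1.1) permits only $\varepsilon\approx0.27$.

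## 6. Conclusion

We determined the worst-case U-ReRo under $f$-DP up to a factor of two in every finite setting. For perfect reconstruction without *aux* we determined it exactly, with a closed form under $(\varepsilon,\delta)$-DP. Under add/remove neighbors, our value for classic U-ReRo is exact for partial reconstruction as well.

The factor of two remains for general settings with replacement neighbors. Specialized results, such as the pure-DP posterior bound of [11], can be smaller than $\Gamma$ in particular cases, though by Theorem 1 never by more than that factor. Proposition 1 excludes efficient exact computation with *aux* unless P = NP. Whether the factor can be efficiently reduced to any constant above one remains open.
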